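# DAMPED NEWTON ITERATES CAN TRACE ANY BOUNDED ORBIT OF A POLYNOMIAL VECTOR FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi's hybrid algorithm for $F(x)=0$ solves one trust region subproblem per iteration and then backtracks, instead of reducing the radius. We ask what its iterates do when the residual tends to zero and the roots are not isolated. Given a polynomial vector field on $\mathbb R^d$, a ball, and any norms and algorithmic constants, we construct a polynomial system in $4d+5$ unknowns. With exact subproblem solutions and suitable starting points, the algorithm reduces on this system to Newton's method with an Armijo linesearch. The residual decays like $1/k$, while $d$ of the unknowns follow a true orbit of the field with error $O(1/k)$. Every forward orbit contained in the ball is followed by some run. If such orbits fill an open set, all exact runs from an open set of starting points behave in this way. The roots form a smooth manifold with a local error bound, and from the same starting points radius reduction converges linearly to a single root. The rate $1/k$ is the worst possible: for analytic $F$ and vanishing tolerances, every bounded run that accumulates at a root has residual $O(1/k)$. Finally, let the radius be scaled by a nondecreasing factor $\varphi(\|F\|)$ that dominates every positive power of $\|F\|$ near zero. Then, with vanishing tolerances, accumulation at a root implies convergence for all analytic systems if and only if $\int_0^1\varphi(\tau)\,d\tau/\tau<\infty$.

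**Key Words:** nonlinear systems, hybrid method, damped Newton method, nonisolated solutions, error bound, shadowing, convergence of iterates.

**AMS subject classifications.** 65H10, 65K05, 37C50

## 1. Introduction

This paper is about the iterates produced by a linesearch method for the square system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

when $F$ is polynomial or analytic and its Jacobian may be singular at the roots.

El Hallabi (1994) [10] proposed to minimize $f=\|F\|_a$ by computing one approximate solution of

$$\text{minimize}\quad m_k(s)=\|F(x_k)+F'(x_k)s\|_a\qquad\text{subject to}\quad\|s\|_b\le\Delta_k \tag{1.2}$$

and backtracking along it. The two norms are arbitrary, and $\Delta_k$ is kept above a constant $\Delta_{\min}>0$. He proved that accumulation points are stationary, and he gave a condition under which $F(x_k)\to0$ even if the Jacobian is singular. He obtained convergence of $\{x_k\}$ when the Jacobian is nonsingular at an accumulation point. His report closes with the view that, for such convex models, there is no need to reduce the radius in order to find an acceptable step. A related combination of the two strategies is studied by Nocedal and Yuan (1998) [13].

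We ask what replacing radius reduction by backtracking does to the iterates themselves. *If the residuals and the steplengths both tend to zero, which motions along the solution set are possible?*

One would expect none. Newton steps with small steplengths are Euler steps for $\dot x=-F'(x)^{-1}F(x)$, whose trajectories satisfy $F(x(\tau))=e^{-\tau}F(x(0))$. For polynomial $F$, such a trajectory moves monotonically along a semialgebraic curve, so it converges if it is bounded.

We show instead that every bounded forward orbit of every polynomial vector field occurs, for a suitable polynomial system and a suitable run with exact subproblem solutions (Theorem 11). Near a curved solution set, the linesearch can select $t_k$ of the same order as $\|F(x_k)\|$. The second order term in $F(x_k+t_ks_k)$ is then as large as the first order term, however small $t_k$ becomes. The residual thus records information about earlier steps, and further equations can use this record to steer the next Newton step.

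Several failures of linesearch methods are known. Powell (1970) [14] showed that Newton iterates can converge to a nonstationary point. Mascarenhas (2014) [12] made Gauss–Newton iterates approach a finite cycle of nonstationary points, using finitely smooth data, and Dai (2013) [8] did so for BFGS with a polynomial objective. Closer to our question, Bolte and Pauwels (2022) [6] constructed a bounded Newton trajectory without a limit. Bolte, Combettes and Pauwels (2022) [5] constructed Frank–Wolfe iterates that do not converge although their values tend to the minimum. Both constructions use $C^k$ convex functions interpolated from infinitely many prescribed level sets. Rebjock and Boumal (2023) [15] showed that a trust region method with exact solves can leave a neighborhood of a nonisolated minimizer.

On the positive side, analyticity forces bounded iterates to converge under the strong descent conditions of Absil, Mahony and Andrews (2005) [1]. Under a local error bound the Levenberg–Marquardt method converges quadratically, as shown by Yamashita and Fukushima (2001) [17]; see also Zeng (2021) [18]. Our systems are polynomial *and* satisfy this error bound, and the limiting dynamics can be prescribed. We know of no earlier result of this kind for a linesearch method. For universality theorems about other dynamical systems, we refer to Tao (2017) [16] and to Andrade, Frongillo and Piliouras (2021) [2].

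Section 2 recalls the algorithm and analyzes its linesearch. Section 3 builds a system in four unknowns whose iterates circle forever. Section 4 uses that system as a clock to track a prescribed flow. Section 5 shows that radius reduction converges linearly on the systems of Section 4. Section 6 proves the $O(1/k)$ bound for analytic systems, and Section 7 determines which slowly decaying radii restore convergence. Section 8 contains concluding remarks.

## 2. The Hybrid Algorithm

This section fixes the notation and proves two estimates for the linesearch. We write $|\cdot|$ for the Euclidean norm and $\phi'[s]$ for the derivative of $\phi$ at the current point in the direction $s$. We put $f_k=f(x_k)$ and $m_x(s)=\|F(x)+F'(x)s\|_a$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Let $0<c_1<1$, $0<c_4<c_5<1$ and $0<\Delta_{\min}\le\Delta_{\max}$; the numbering is that of [10]. At a point $x_k$ that is not stationary for $f$, an iteration with tolerance $\beta_k\ge0$ proceeds as follows.

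**STEP 1.** Given $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$, find $s_k$ with $\|s_k\|_b\le\Delta_k$, $m_k(s_k)<f_k$, and
$$m_k(s_k)\le\min_{\|s\|_b\le\Delta_k}m_k(s)+\beta_k\min(\|s_k\|_b,f_k).$$

**STEP 2.** Starting from $t=1$, multiply $t$ by factors from $[c_4,c_5]$ until
$$f(x_k+ts_k)\le f_k+c_1[m_k(ts_k)-f_k]. \tag{2.1}$$
Call the result $t_k$, and set $x_{k+1}=x_k+t_ks_k$.

The radius update of [10] will matter only through the bounds in STEP 1.

**DEFINITION 1.** *A run is a sequence generated by these steps. It is exact if every $s_k$ solves (1.2) exactly.*

Exact runs are permitted by every choice of tolerances. If $F'(x_k)$ is nonsingular and the Newton step is feasible, that step is the only exact solution of (1.2). Test (2.1) is then the Armijo condition $f(x_k+ts_k)\le(1-c_1t)f_k$.

The first estimate is standard.

**LEMMA 2.** *Let $\pi_k=f_k-m_k(s_k)$. Suppose that $L>0$ and*
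$$\|F(x_k+s)-F(x_k)-F'(x_k)s\|_a\le\tfrac L2\|s\|_b^2\qquad\text{for }\|s\|_b\le\Delta_k. \tag{2.2}$$
*Then every $t\in(0,1]$ that fails (2.1) satisfies $Lt\|s_k\|_b^2>2(1-c_1)\pi_k$, and*
$$t_k\ge\min\Big\{1,\frac{2c_4(1-c_1)\pi_k}{L\|s_k\|_b^2}\Big\},\qquad f_k-f_{k+1}\ge c_1t_k\pi_k. \tag{2.3}$$

*Proof.* Convexity gives $f_k-m_k(ts_k)\ge t\pi_k$. If $t$ fails (2.1), then (2.2) gives $\frac L2t^2\|s_k\|_b^2>(1-c_1)[f_k-m_k(ts_k)]$. This proves the first assertion. The bounds (2.3) follow from it and from STEP 2. □

In our examples, the first two unknowns form a complex number $z$, and
$$F=(w,\delta G),\qquad w=|z|^2-1, \tag{2.4}$$
where $G:\mathbb R^n\to\mathbb R^{n-1}$ is smooth and $\delta>0$. The Newton step does not depend on $\delta$. For a step $s$ with $z$-component $s_z$, we measure the steplength by
$$\gamma=\gamma(t)=t|s_z|^2/w.$$
Set $\gamma_{\min}=c_4(1-c_1)/2$ and $\gamma_{\max}=1-c_1/2$. Fix $c_6$ and $\epsilon$ such that
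$$\max\Big\{\frac12,\ \sqrt{c_5},\ \frac{1-c_1}{\gamma_{\max}}\Big\}<c_6<1,\qquad\epsilon=\frac{1-c_6}{1+c_6}.$$
The next lemma locates the accepted steplength in any norm.

**LEMMA 3.** *For every $C>0$ there is $\delta>0$, depending only on $C$, $\|\cdot\|_a$ and $\epsilon$, with the following property. Let $F$ have the form (2.4), and let $x$ and $s$ satisfy*
$$0<w\le|s_z|^2,\qquad|G(x)|\le Cw,\qquad m_x(s)\le\tfrac12\epsilon(1-c_1)f(x),$$
$$|G(x+ts)-G(x)-tG'[s]|\le Ct^2|s_z|^2\qquad(0\le t\le1).$$
*Then $t\in(0,1]$ passes (2.1) if $\gamma(t)\le c_6(1-c_1)$, and fails if $\gamma(t)>(1-c_1)/c_6$. The steplength returned by STEP 2 satisfies $\gamma_{\min}\le\gamma\le\gamma_{\max}$.*

*Proof.* The Taylor remainder of $w$ is exactly $t^2|s_z|^2=t\gamma w$. Hence
$$F(x+ts)=(1-t+t\gamma)F(x)+t\,(F(x)+F'(x)s)+t\gamma E,\qquad|E|\le2C\delta w.$$
Since $w\le|F(x)|$, a small $\delta$ gives $\|E\|_a\le\epsilon f(x)$. We also have $|m_x(ts)-(1-t)f(x)|\le t\,m_x(s)$. Therefore
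$$D=\frac{f(x+ts)-f(x)-c_1[m_x(ts)-f(x)]}{t f(x)}$$
satisfies $|D-\gamma+1-c_1|\le\epsilon(\gamma+1-c_1)$. Test (2.1) says that $D\le0$, and $(1-\epsilon)/(1+\epsilon)=c_6$. This gives the two thresholds.

Because $\gamma(1)\ge1>\gamma_{\max}>(1-c_1)/c_6$, the unit step fails and the accepted step has $\gamma\le\gamma_{\max}$. The preceding trial failed, so the accepted step has $\gamma>c_4c_6(1-c_1)\ge\gamma_{\min}$. □

## 3. A Circle of Accumulation Points

We now construct a system on which the damped Newton iteration rotates forever. Fix $\alpha>0$ with $24\alpha^2<\gamma_{\min}$, and put $\sigma=\gamma_{\min}\alpha/2$ and $\omega_{\min}=\sigma/4$. For $x=(z,\xi)\in\mathbb C^2=\mathbb R^4$, define
$$u=\xi-z^2,\qquad H=\operatorname{Im}(\bar uz^2),\qquad P=(H-\alpha w)^2+\sigma^2w^2,\qquad F=(w,\delta u,\delta P). \tag{3.1}$$
Since $H=\operatorname{Im}(\bar\xi z^2)$, the system has degree six. Its roots are the points $(z,z^2)$ with $|z|=1$.

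For $w>0$ put
$$Y=\bar uz^2/w=A+iB.$$
Then $P=w^2g(B)$, where $g(B)=(B-\alpha)^2+\sigma^2$. On $(\alpha,\alpha+\sigma]$, the function $h=g/g'$ decreases from $+\infty$ to $\sigma$. Let $B_{\min}$ be the point of this interval where $h=2\alpha$, and let $B_{\max}=\alpha+\sigma<2\alpha$. For $0<\bar w\le1/2$ define
$$\mathcal C=\{(z,\xi):\ 0<w\le\bar w,\quad\tfrac12\le A\le2,\quad B_{\min}\le B\le B_{\max}\}.$$

In the next two lemmas, implied constants may depend on $\alpha$ and on the algorithmic constants. They do not depend on the point, on $\bar w$, or on $\delta$. We always write $s_z=(\rho+i\omega)z$ with $\rho$ and $\omega$ real.

**LEMMA 4.** *On $\mathcal C$ the Jacobian is nonsingular, and the Newton step is given by*
$$\rho=-\frac{w}{2(1+w)},\qquad\omega=\frac{h(B)-2\rho B}{2A},\qquad s_\xi=2zs_z-u. \tag{3.2}$$
*Moreover $\omega_{\min}\le\omega\le3\alpha$, $\ \omega^2\le|s_z|^2=\omega^2+O(w)$, and $|s|\le9\alpha+O(w)$.*

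*Proof.* For any $s$ we have $w'[s]=2\rho(1+w)$, $\ u'[s]=s_\xi-2zs_z$, and
$$H'[s]=\operatorname{Im}\big(\overline{u'[s]}\,z^2\big)+2w(\rho B+\omega A). \tag{3.3}$$
Consider $F'(x)s=-jF(x)$ with $j\in\{0,1\}$. The function $P$ is a quadratic form in $(w,H)$ with $\partial P/\partial H=wg'(B)$. So the equations $w'[s]=-jw$ and $u'[s]=-ju$ give
$$P'[s]=-2jP+2w^2g'(B)(\rho B+\omega A).$$
The remaining equation $P'[s]=-jP$ becomes $2(\rho B+\omega A)=jh(B)$. For $j=0$ we obtain $s=0$, and for $j=1$ we obtain (3.2). The bounds follow from $\sigma\le h(B)\le2\alpha$ and $0\le-2\rho B\le\alpha$. □

We call $x_+=x+ts$ an *admissible step* if $s$ is the Newton step and $\gamma_{\min}\le\gamma(t)\le\gamma_{\max}$. A subscript $+$ denotes a value at $x_+$. We let $\theta$ be the argument of $z$, continued along the steps.

**LEMMA 5.** *If $\bar w$ is small enough, every admissible step from $\mathcal C$ ends in $\mathcal C$ and satisfies*
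$$t\asymp w,\qquad w_+=(1-(1-\gamma)t)\,w,\qquad\theta_+-\theta=t\omega+O(w^2),\qquad\omega_+-\omega=O(w). \tag{3.4}$$

*Proof.* Lemma 4 gives $t=\gamma w/|s_z|^2\asymp w$. Since $w$ and $u$ are quadratic,
$$w_+=(1-t)w+t^2|s_z|^2,\qquad u_+=(1-t)u-t^2s_z^2,\qquad z_+=(1+t\rho+it\omega)z.$$
These identities give the formulas for $w_+$ and $\theta_+$. Because $\rho=O(w)$ and $\omega\ge\omega_{\min}$, we have $s_z^2/|s_z|^2=-z^2+O(w)$. Thus
$$\frac{\bar u_+z^2}{w}=(1-t)Y+t\gamma+O(tw),\qquad\frac{z_+^2}{z^2}=1+2it\omega+O(tw),\qquad\frac{w}{w_+}=1+(1-\gamma)t+O(tw).$$
Multiplying the three expressions, we obtain
$$Y_+=Y+t\,[\gamma(1-Y)+2i\omega Y+O(w)]. \tag{3.5}$$
By (3.2), this reads
$$A_+=A+t\,[\gamma(1-A)-2\omega B+O(w)],\qquad B_+=B+t\,[h(B)-\gamma B+O(w)].$$
Without the $O(w)$ terms, the brackets point strictly into the rectangle on all four sides:

- At $A=1/2$, the first bracket is at least $\gamma_{\min}/2-12\alpha^2>0$.
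- At $A=2$, it is at most $-\gamma_{\min}$.
- At $B=B_{\min}$, the second bracket is at least $2\alpha-B_{\max}>0$.
- At $B=B_{\max}$, it is at most $\sigma-\gamma_{\min}\alpha=-\sigma$.

By compactness there is $c>0$ such that, within distance $c$ of a side, the inward component is at least $c$. For small $\bar w$, both the $O(w)$ terms and $|Y_+-Y|$ are smaller than $c$. Hence no side is crossed. Also $0<w_+<w$, so $x_+\in\mathcal C$.

Finally, $\omega$ is a Lipschitz function of $(w,A,B)$ by (3.2), and these variables change by $O(w)$. □

Combining the three lemmas gives our first example.

**THEOREM 6.** *For any norms on $\mathbb R^4$ and any algorithmic constants, $\alpha$ and $\delta$ can be chosen so that the following holds for system (3.1). From a nonempty open set of starting points, every exact run uses only Newton directions, satisfies $f_k\asymp1/k$ as $k\to\infty$, and accumulates at every root.*

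*Proof.* Choose $\alpha$, and then $\bar w$, so small that Lemma 5 holds and that the Newton step satisfies $\|s\|_b<\Delta_{\min}$ and $w\le|s_z|^2$ on $\mathcal C$. On $\mathcal C$ the vectors $x$ and $s$ are bounded, $|s_z|\ge\omega_{\min}$, and $G=(u,P)=O(w)$. So the hypotheses of Lemma 3 hold with a single constant $C$. We take the corresponding $\delta$.

An exact run that starts in the interior of $\mathcal C$ then consists of admissible steps and stays in $\mathcal C$. By (3.4), $1/w_{k+1}-1/w_k\asymp1$. Hence $f_k$, $w_k$, $t_k$ and $\theta_{k+1}-\theta_k$ are all of exact order $1/k$. The angles tend to infinity with increments tending to zero, and $u_k\to0$. So every root is an accumulation point. □

## 4. Tracking a Prescribed Flow

In this section we add unknowns $q\in\mathbb R^d$ and force them to solve $dq/d\theta=V(q)$ asymptotically. Let $V$ be a smooth vector field on $\mathbb R^d$ with flow $\Phi$, and put $\kappa=\omega_{\min}^3$. The unknowns are
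$$x=(z,\xi,q,\mu,\chi,\zeta)\in\mathbb C\times\mathbb C\times\mathbb R^d\times\mathbb C^d\times\mathbb R\times\mathbb R^d=\mathbb R^{4d+5}.$$
With $w,u,P$ as in Section 3, define
$$\begin{gathered}p=zq-\mu,\qquad r=|q|^2-\chi,\qquad v=\zeta+\kappa\big(wV(q)-\operatorname{Im}(\bar zp)\big),\qquad S=w^3q+wv,\\ F=(w,\delta G),\qquad G=(u,P,p,r,v,S).\end{gathered} \tag{4.1}$$

The residual $v$ will accumulate the discrepancy between the step in $q$ and the desired step. The equation $S=0$ feeds $v$ back into the next step. The equation $r=0$ is included for the comparison in Section 5.

We begin with the roots. Put $X(z,q)=(z,z^2,q,zq,|q|^2,0)$.

**LEMMA 7.** *The root set of (4.1) is the smooth manifold $Z=\{X(z,q):|z|=1,\ q\in\mathbb R^d\}$. On every bounded set there is a constant $C$ such that*
$$|x-X(z,q)|\le Cf(x),\qquad\operatorname{dist}(x,Z)\le Cf(x). \tag{4.2}$$

*Proof.* Clearly $F$ vanishes on $Z$. We have $x-X(z,q)=(0,u,0,-p,-r,\zeta)$, and on bounded sets $\zeta=O(|v|+|w|+|p|)$. This gives the first inequality. The second follows because $z$ lies within distance $|w|$ of the unit circle. In particular there are no other roots. □

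Until Proposition 9 is proved, assume that $V$ vanishes for $|q|\ge R+3$, where $R>0$. Let $K=1+\sup|V|$, and let $\Lambda$ be a Lipschitz constant of $V$. We require in addition that
$$8\alpha\Lambda\le1-\gamma_{\max}. \tag{4.3}$$
Implied constants may now depend on $V$ and $R$, but still not on $\bar w$ or $\delta$. For $(z,\xi)\in\mathcal C$, with $\omega$ given by (3.2), define the tracking error
$$e=2q+v/w^2-\omega V(q).$$
For a constant $M$, let $\mathcal R$ be the set where
$$(z,\xi)\in\mathcal C,\qquad|q|\le R+3,\qquad|p|\le Kw,\qquad|r|\le K^2w,\qquad|e|\le Mw. \tag{4.4}$$
Given $z,\xi,q$, we can prescribe $p,r,e$ freely by solving successively for $\mu,\chi,\zeta$. In particular, $\mathcal R$ has interior points with any $|q|<R+3$ and with arbitrarily small $w$.

**LEMMA 8.** *There is $M>0$ such that the following holds at every $x\in\mathcal R$ when $\bar w$ is small enough. The Jacobian is nonsingular, and the Newton step satisfies $|s|\le C_0\alpha+O(w)$, where $C_0$ depends only on $K$ and $R$. An admissible step preserves all the conditions (4.4), except possibly the bound on $q$, and it satisfies*
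$$q_+=\Phi_{\theta_+-\theta}(q)+O(w^2). \tag{4.5}$$

*Proof.* We will take $\bar w\le\omega_{\min}/M$. Until $M$ is chosen, we use the bound on $e$ only in the form $|e|\le\omega_{\min}$. The implied constants are therefore independent of $M$.

Consider $F'(x)s=-jF(x)$ with $j\in\{0,1\}$. The first four real equations involve only $(z,\xi)$ and were solved in Lemma 4. From $w'[s]=-jw$ and $v'[s]=-jv$ we get
$$S'[s]=-3jw^3q+w^3s_q-2jwv.$$
So $S'[s]=-jS$ means that $s_q=j(2q+v/w^2)$. The equations for $p,r,v$ then determine $s_\mu,s_\chi,s_\zeta$. For $j=0$ we find $s=0$. For $j=1$ we find
$$s_q=\omega V(q)+e,\qquad|s_q|\le K\omega\le K|s_z|,\qquad v=O(w^2),$$
and
$$s_\mu=s_zq+zs_q+p,\qquad s_\chi=2q^Ts_q+r,\qquad s_\zeta=O(w).$$
The bound on $|s|$ follows.

Now take an admissible step, with $\bar w$ so small that $t\le1$. Lemma 5 applies to $(z,\xi)$. Since $p$ and $r$ are quadratic,
$$p_+=(1-t)p+t^2s_zs_q,\qquad r_+=(1-t)r+t^2|s_q|^2.$$
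Comparison with $w_+=(1-t)w+t^2|s_z|^2$ gives $|p_+|\le Kw_+$ and $|r_+|\le K^2w_+$.

To update $v$, we use a product rule. Suppose that $\psi=O(w)$, $\psi'[s]=-\psi$, and $\psi_+=(1-t)\psi+t^2\Gamma$ with $\Gamma$ bounded. Then, for a fixed smooth function $\phi$,
$$\begin{aligned}(\phi\psi)_+-\phi\psi-t(\phi\psi)'[s]&=t^2\phi_+\Gamma+\big[(1-t)(\phi_+-\phi)-t\phi'[s]\big]\psi\\&=t^2(\phi\Gamma+O(w)).\end{aligned}$$
Apply this to $V(q)w$ and to $\bar zp$. Since $\operatorname{Im}(\bar zs_z)=(1+w)\omega$, we obtain
$$\begin{aligned}v_+&=(1-t)v+\kappa t^2\big(\omega^2V(q)-\omega s_q+O(w)\big)\\&=(1-t)v-\kappa t^2(\omega e+O(w)).\end{aligned}$$
Divide by $w_+^2=w^2(1+O(w))$. The quantities $q$ and $\omega$ change by $O(w)$, so
$$e_+=(1-\lambda)e+O(w),\qquad\lambda=\kappa\omega\frac{t^2}{w^2}=\frac{\kappa\omega\gamma^2}{|s_z|^4}.$$
Here $\lambda\le\kappa/\omega^3\le1$, and $\lambda$ is at least a constant $\lambda_0>0$. Thus $|e_+|\le(1-\lambda_0)|e|+C_1w$, with $C_1>0$ independent of $M$. Choose $M=2C_1/\lambda_0$. For small $\bar w$ we have $t\le\lambda_0/2$, and then
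$$|e_+|\le(1-\lambda_0/2)Mw\le Mw_+.$$

Finally, (3.4) gives
$$q_+=q+t\omega V(q)+te=q+(\theta_+-\theta)V(q)+O(w^2).$$
Since $\theta_+-\theta=O(w)$, this is (4.5). □

The errors in (4.5) decay faster than the flow can amplify them, so the iterates approach one true orbit. This shadowing principle is familiar from the work of Benaïm and Hirsch (1996) [3]. We give the short argument needed here.

**PROPOSITION 9.** *There is a constant $C_2$ with the following property for all small $\bar w$. Every sequence of admissible steps from a point $x_0\in\mathcal R$ with $|q_0|\le R+1$ stays in $\mathcal R$. The limit $q_*=\lim_j\Phi_{\theta_0-\theta_j}(q_j)$ exists, and*
$$|q_k-\Phi_{\theta_k-\theta_0}(q_*)|\le C_2w_k\le1\qquad(k\ge0). \tag{4.6}$$

*Proof.* For a step from $x_l\in\mathcal R$, relations (3.4) and (4.3) give
$$\Lambda(\theta_{l+1}-\theta_l)\le4\alpha\Lambda t_l\le\tfrac12(1-\gamma_{\max})t_l\le\tfrac12\log(w_l/w_{l+1}).$$
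They also give $w_l^2/\sqrt{w_{l+1}}\asymp\sqrt{w_l}-\sqrt{w_{l+1}}$. The map $\Phi_\tau$ has Lipschitz constant $e^{\Lambda|\tau|}$. So if $x_0,\dots,x_{j-1}\in\mathcal R$ and $k\le j$, telescoping and (4.5) yield
$$\begin{aligned}|\Phi_{\theta_k-\theta_j}(q_j)-q_k|&\le\sum_{l=k}^{j-1}e^{\Lambda(\theta_{l+1}-\theta_k)}\,|q_{l+1}-\Phi_{\theta_{l+1}-\theta_l}(q_l)|\\&\le C\sqrt{w_k}\sum_{l=k}^{j-1}\frac{w_l^2}{\sqrt{w_{l+1}}}\le C_2w_k.\end{aligned} \tag{4.7}$$
Take $\bar w\le1/C_2$. With $k=0$, inequality (4.7) gives $|\Phi_{\theta_0-\theta_j}(q_j)|\le R+2$. The ball $|q|\le R+3$ is invariant under the flow, so $|q_j|\le R+3$. By Lemma 8 and induction, all the iterates lie in $\mathcal R$.

The telescoping series for $k=0$ converges absolutely, so $q_*$ exists. Letting $j\to\infty$ in (4.7) gives (4.6). □

We now return to polynomial fields and state the main result.

**DEFINITION 10.** *An infinite run for (4.1) tracks $q_*\in\mathbb R^d$ if the following conditions hold.*

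*i) Every $F'(x_k)$ is nonsingular, $s_k$ is the Newton step, and $\|s_k\|_b<\Delta_{\min}$.*

*ii) As $k\to\infty$, the quantities $f_k$, $t_k$ and $\theta_{k+1}-\theta_k$ are of exact order $1/k$.*

*iii) $x_k=X\big(e^{i\theta_k},\Phi_{\theta_k-\theta_0}(q_*)\big)+O(1/k)$.*

The times $\theta_k$ then tend to infinity with increments tending to zero. If the forward orbit of $q_*$ is bounded, the accumulation points of $\{q_k\}$ therefore form exactly the limit set of that orbit.

**THEOREM 11.** *Let $V$ be a polynomial vector field on $\mathbb R^d$ and let $R>0$. Let $Q$ be the set of points whose forward orbits stay in the ball $|q|\le R$. Let the norms on $\mathbb R^{4d+5}$ and the algorithmic constants be arbitrary. Then $\alpha$ and $\delta$ can be chosen so that the polynomial system (4.1), of degree at most $\max(7,4+\deg V)$, has the following properties.*

*i) For every nonempty open set $U\subset Q$, there is a nonempty open set of starting points from which every exact run tracks some point of $U$.*

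*ii) Every point of $Q$ is tracked by some exact run.*

*In both cases the starting points lie in a fixed bounded set, and their residuals can be taken arbitrarily small.*

*Proof.* Let $\tilde V$ be a smooth field that equals $V$ for $|q|\le R+2$ and vanishes for $|q|\ge R+3$. Let $\tilde F$ be the corresponding system (4.1). Choose $\alpha$, and then $\bar w$, so that Lemma 8 and Proposition 9 hold for $\tilde F$, and so that on $\mathcal R$
$$\|s\|_b<\Delta_{\min},\qquad|s|\le1,\qquad w\le|s_z|^2.$$
The set $\mathcal R$ is bounded, and on it $G=O(w)$ and $|s_z|\ge\omega_{\min}$. Lemma 3 therefore provides a $\delta$ for which every exact iteration from $\mathcal R$ is an admissible step.

By (3.4), (4.2) and (4.6), every exact run for $\tilde F$ from $x_0\in\mathcal R$ with $|q_0|\le R+1$ tracks a point $q_*$, for the flow of $\tilde V$. This point satisfies $|q_*-q_0|\le C_2w_0$. If $q_*\in Q$, its forward orbits under $V$ and $\tilde V$ coincide, and (4.6) gives $|q_k|\le R+1$. All trial points then lie in $|q|\le R+2$, where $F=\tilde F$.

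i) Choose a ball of radius $2\varepsilon$ in $U$, with center $q^\circ$. Take as starting points the interior points of $\mathcal R$ with $|q_0-q^\circ|<\varepsilon$ and $C_2w_0<\varepsilon$. Every exact run for $\tilde F$ from such a point has $q_*\in U$.

Now consider an exact run for $F$ from such a point. If its first $k$ steps are steps for $\tilde F$, they extend to an exact run for $\tilde F$. Hence $x_k\in\mathcal R$ and $|q_k|\le R+1$, and the next step is also a step for $\tilde F$. By induction the whole run is a run for $\tilde F$, which proves i).

ii) Put $\gamma_*=\sqrt{c_5}\,(1-c_1)$. Since $c_4<c_5$, every sufficiently small $t>0$ is an integer power of a number in $[c_4,c_5]$. For small $w$, the steplength $t=\gamma_*w/|s_z|^2$ can thus be reached by backtracking. It passes (2.1) by Lemma 3, because $\sqrt{c_5}<c_6$. All earlier trials have $\gamma\ge\gamma_*/c_5>(1-c_1)/c_6$, so they fail. Hence the choice $\gamma=\gamma_*$ at every iteration defines an exact run for $\tilde F$.

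Fix $(z_0,\xi_0)\in\mathcal C$ with $w_0$ small. For $|q_0|\le R+1$, start this run at the point with $p=r=e=0$. The sequences $t_k,w_k,\theta_k$ do not depend on $q_0$, and each $q_k$ depends continuously on $q_0$. The series in (4.7) converges uniformly, so $q_*=q_*(q_0)$ is continuous. Also $|q_*(q_0)-q_0|\le1$.

Given $q^\circ\in Q$, the map $q_0\mapsto q^\circ+q_0-q_*(q_0)$ sends the closed unit ball about $q^\circ$ into itself. By Brouwer's theorem it has a fixed point, at which $q_*(q_0)=q^\circ$. Since $q^\circ\in Q$, the corresponding run is also a run for $F$. □

**REMARK 4.1.** Part i) holds for every choice of backtracking factors, including a constant factor. Part ii) uses the freedom to select them in $[c_4,c_5]$.

**REMARK 4.2.** The Lorenz field has a bounded, open, forward invariant region. It gives a system of degree seven in $17$ unknowns on which all exact runs from an open set of starting points follow Lorenz orbits. For a second example, let $V$ rotate $j$ coordinate planes with frequencies that, together with $1$, are rationally independent. Take $U$ to avoid the points with a zero planar component. Then all exact runs from an open set of starting points accumulate on tori of dimension $j+1$.

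## 5. Comparison with Radius Reduction

We next show that the behavior in Theorem 11 disappears if the radius is reduced instead of the steplength. We use a conventional trust region method, of the type studied by El Hallabi and Tapia (1987) [11].

Each iteration starts with $\Delta\in[\Delta_{\min},\Delta_{\max}]$ and solves (1.2) exactly. The solution $s$ is accepted if (2.1) holds with $t=1$. Otherwise $\Delta$ is replaced by a number in $[c_4\|s\|_b,c_5\Delta]$, and the subproblem is solved again.

**THEOREM 12.** *Let $F$ be a system (4.1), and let $\mathcal B$ be a bounded set. If $x_0\in\mathcal B$ and $f_0$ is small enough, the radius-reducing method converges to a root, and*
$$f_{k+1}\le(1-c_1/2)f_k,\qquad\sum_k|x_{k+1}-x_k|=O(\sqrt{f_0}).$$
*It reaches $f\le\varepsilon$ after solving $O(\log^2(1/\varepsilon))$ subproblems.*

*Proof.* Consider a point $x$ within distance one of $\mathcal B$ at which $f=f(x)>0$ is small. All constants below are uniform over such points. By (4.2) there is a root $\bar x$ with $\|\bar x-x\|_b\le Cf$, and then $m_x(\bar x-x)=O(f^2)\le f/2$. So an exact solution satisfies $m_x(s)\le f/2$ whenever $\Delta\ge Cf$.

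If such a solution is rejected, Lemma 2 gives $\|s\|_b^2>(1-c_1)f/L$. The next radius is then at least $c_4\sqrt{(1-c_1)f/L}$, which exceeds $Cf$. Hence there are $O(\log(1/f))$ rejections, and the accepted step satisfies $f(x+s)\le(1-c_1/2)f$.

For the function $\phi=w+r$ we have
$$|s_z|^2+|s_q|^2=\phi(x+s)-\big(\phi(x)+\phi'[s]\big)=O\big(f(x+s)+m_x(s)\big)=O(f).$$
Applying the first inequality of (4.2) at $x$ and at $x+s$ gives $|s|=O(\sqrt f)$. The step lengths are thus dominated by a geometric series with sum $O(\sqrt{f_0})$. For small $f_0$ the iterates remain within distance one of $\mathcal B$, and the assertions follow. □

The starting points in Theorem 11 can be chosen to satisfy Theorem 12 as well. From these points the tracking runs need $\Theta(1/\varepsilon)$ subproblems to reach $f\le\varepsilon$, as $\varepsilon\to0$, although they solve only one per iteration.

## 6. Convergence Rate for Analytic Systems

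In this section we prove that a bounded run approaching the roots of an analytic system cannot be slower than the runs of Theorem 11, whatever the singularity.

We use the o-minimal structure $\mathbb R_{\rm an}$; see van den Dries and Miller (1996) [9]. Its definable sets include the semialgebraic sets and the graphs of analytic functions restricted to compact cubes, and they are closed under first-order definitions. We need two standard facts.

- If $x_*$ lies in the closure of a bounded definable set $E$, there is a curve $x(\tau)$, analytic at $0$, with $x(0)=x_*$ and $x(\tau)\in E$ for small $\tau>0$.
- If a definable function $\Psi(\tau)$ tends to zero as $\tau\downarrow0$, then $|\Psi(\tau)|\le\tau^\nu$ for some $\nu>0$ and all small $\tau>0$.

The proof of the next lemma adapts to vector residuals the usual curve selection proof of the inequality of Bochnak and Łojasiewicz (1971) [4].

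**LEMMA 13.** *Let $F$ be real analytic and let $\mathcal K$ be compact. There is $\nu>0$ such that, for every $x\in\mathcal K$ with $f(x)>0$ small enough, some $s$ satisfies*
$$\|s\|_b\le f(x)^\nu,\qquad m_x(s)\le f(x)^{1+\nu}.$$

*Proof.* We may assume that $\mathcal K$ is a cube. We may also use Euclidean norms, because constant factors are absorbed by decreasing $\nu$. Define
$$\psi(x)=\min_s\Big\{|s|+\frac{|F(x)+F'(x)s|}{|F(x)|}\Big\},\qquad\Psi(\tau)=\sup\{\psi(x):x\in\mathcal K,\ 0<|F(x)|\le\tau\},$$
with $\sup\emptyset=0$. The function $\Psi$ is definable and nondecreasing, and it suffices to show that $\Psi(\tau)\to0$.

Otherwise, for some $c>0$, the set $\{x\in\mathcal K:F(x)\ne0,\ \psi(x)\ge c\}$ has a root in its closure. Take an analytic curve from that root into the set. Along it,
$$F(x(\tau))=a\tau^j+O(\tau^{j+1}),\qquad a\ne0,\quad j\ge1.$$
For $s=-\tau\dot x(\tau)/j$ we obtain
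$$F(x(\tau))+F'(x(\tau))s=F(x(\tau))-\frac\tau j\frac{d}{d\tau}F(x(\tau))=O(\tau^{j+1}).$$
Hence $\psi(x(\tau))=O(\tau)$, a contradiction. □

**THEOREM 14.** *Let $F$ be real analytic and let $\beta_k\to0$. Consider an infinite bounded run with a root among its accumulation points, and let $L$ satisfy (2.2) for all $k$. Then*
$$\frac{m_k(s_k)}{f_k}\to0,\qquad\limsup_{k\to\infty}\,kf_k\le\frac{L\Delta_{\max}^2}{2c_1c_4(1-c_1)}.$$

*Proof.* The sequence $f_k$ decreases, so it tends to zero. For large $k$ the step of Lemma 13 is feasible. Hence $m_k(s_k)\le(f_k^\nu+\beta_k)f_k$, and $\pi_k/f_k\to1$. By (2.3),
$$\frac1{f_{k+1}}-\frac1{f_k}\ge\frac{c_1t_k\pi_k}{f_k^2}\ge(c_1-o(1))\min\Big\{\frac1{f_k},\frac{2c_4(1-c_1)}{L\Delta_k^2}\Big\}. \tag{6.1}$$
Summing over $k$ completes the proof. □

**REMARK 6.1.** Theorem 12 of [10] derives $F(x_k)\to0$ from the hypothesis that $m_k(s_k)\le\eta f_k$ along a bounded subsequence, for some $\eta<1$. For analytic systems and bounded runs with $\beta_k\to0$, Theorem 14 shows that this hypothesis is also necessary.

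**REMARK 6.2.** Recursion (6.1) is the one behind the $1/k$ rate of the Frank–Wolfe method, whose sharpness was studied by Canon and Cullum (1968) [7]. Here Lemma 13 plays the role that convexity of the objective plays there.

## 7. Convergence of the Iteration Sequence

We now determine how much the radius must shrink to exclude the motions found above, while keeping one subproblem per iteration. Let $\varphi:(0,\infty)\to(0,1]$ be nondecreasing, and assume that
$$\lim_{\tau\downarrow0}\varphi(\tau)/\tau^\nu=\infty\qquad\text{for every }\nu>0. \tag{7.1}$$
Replace the radius bounds in STEP 1 by
$$\Delta_{\min}\,\varphi(f_k)\le\Delta_k\le\Delta_{\max}\,\varphi(f_k). \tag{7.2}$$
The original algorithm is the case $\varphi\equiv1$.

**THEOREM 15.** *Let $\varphi$ be as above, and let the radii obey (7.2). Let the norms and the algorithmic constants be arbitrary.*

*i) Suppose that $\int_0^1\varphi(\tau)\,d\tau/\tau<\infty$. If $F$ is real analytic and $\beta_k\to0$, every infinite run that accumulates at a root converges to that root. The run has finite length, and $kf_k\to0$.*

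*ii) Suppose that the integral diverges. Then there is a polynomial system on $\mathbb R^4$ whose roots form a circle, together with a nonempty open set of starting points from which every exact run accumulates at every root.*

*Proof.* Part ii) is proved in Appendix A. For i), let $x_*$ be the root. As before, $f_k$ decreases to zero. Apply Lemma 13 on $\mathcal K=\{x:\|x-x_*\|_b\le1\}$. By (7.1) and (7.2), we have $\pi_k\ge(1-f_k^\nu-\beta_k)f_k\ge f_k/2$ whenever $k$ is large and $x_k\in\mathcal K$. For such $k$, (2.3) gives
$$\|x_{k+1}-x_k\|_b\le\frac{2\Delta_{\max}}{c_1}\,\varphi(f_k)\,\frac{f_k-f_{k+1}}{f_k}\le\frac{4\Delta_{\max}}{c_1}\int_{f_{k+1}}^{f_k}\frac{\varphi(2\tau)}\tau\,d\tau. \tag{7.3}$$
The last inequality holds because the integrand is at least $\varphi(f_k)/f_k$ on the upper half of the interval.

Choose a large $k_0$ such that $\|x_{k_0}-x_*\|_b<1/2$ and the right sides of (7.3) for $k\ge k_0$ sum to less than $1/2$. By induction all later iterates lie in $\mathcal K$, and the run has finite length. Its limit must be $x_*$. Since $\Delta_k\to0$, the right side of (6.1) tends to infinity. Hence $kf_k\to0$. □

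**REMARK 7.1.** A factor equal to $|\log\tau|^{-2}$ near zero restores convergence, while $|\log\tau|^{-1}$ does not.

**REMARK 7.2.** When $\beta_k\to0$, the modification keeps the stationarity and local rate guarantees of [10]. If $f_k\not\to0$, the radii stay bounded away from zero. Near a nonstationary accumulation point, $\pi_k$ would then be bounded below, contradicting (2.3). Near a root with nonsingular Jacobian, the Newton step is feasible by (7.1). Then $m_k(s_k)\le\beta_kf_k$ and $\|s_k\|_b=O(f_k)$. Lemma 2 gives $t_k=1$ for large $k$, and so $f_{k+1}\le\beta_kf_k+O(f_k^2)$.

## 8. Summary and Concluding Remarks

Backtracking along a trust region step is enough to make accumulation points stationary, as proved in [10], but it does not control the iterates. On polynomial systems with a smooth solution manifold and an error bound, exact runs can reproduce any bounded forward orbit of a polynomial vector field while the residual decays like $1/k$. Radius reduction converges linearly from the same starting points. For analytic systems and vanishing tolerances, $1/k$ is the worst rate of a bounded run that approaches the roots. Within the class (7.1), an integral test decides which radius scalings guarantee convergence.

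The trust region is never active in Theorems 6 and 11. These theorems are therefore also statements about the ordinary Newton method with Armijo backtracking, in an arbitrary norm.

The examples have limitations. They are specially constructed, and their coefficients depend on the norms and the algorithmic constants. They concern exact runs, and we make no claim that every inexact run behaves in the same way. Theorem 12 is a comparison on the systems (4.1); it does not assert that radius reduction gives convergent iterates on all systems with nonisolated roots.

## 9. Appendix A

Here we prove Theorem 15 ii). If $\varphi(0+)>0$, Theorem 6 applies with $\Delta_{\min}\varphi(0+)$ in place of $\Delta_{\min}$. So assume that $\varphi(0+)=0$. The rotation will now be driven by the trust region constraint.

Keep $w,u,H$ and $Y=A+iB$ from Section 3, but take
$$P=w(w+H),\qquad F=(w,\delta u,\delta P),\qquad\mathcal D=\{0<w\le\bar w,\ |Y-1|\le\tfrac12\}.$$
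For $\bar w\le1/2$, the two conditions on $G=(u,P)$ in Lemma 3 hold on $\mathcal D$ with an absolute constant $C$, provided that $|s|\le3|s_z|\le1$. Fix the corresponding $\delta$. All estimates below are uniform on $\mathcal D$ as $w\to0$, and $\bar w$ is taken small. Since $f\asymp w$, every permitted radius satisfies $w^{1/4}\le\Delta=o(1)$.

*The subproblem.* Let $y\in\mathbb R^3$ consist of the first three components of $F(x)+F'(x)s$. The map $s\mapsto(\omega,y)$ is an affine bijection, and
$$\rho=O(w+|y|),\qquad s=\omega T+O(w+|y|),\qquad T=(iz,2iz^2).$$
From $P'[s]=(2w+H)w'[s]+wH'[s]$ and (3.3) we obtain
$$P+P'[s]=-w^2(1+B-2\omega A)+O(w|y|+w^3). \tag{9.1}$$
Let $N=\min_y\|(y,-\delta)\|_a>0$, attained at $y_*$. By homogeneity, $\|(y,-\delta c)\|_a\ge N|c|$ for all $y$ and all real $c$.

Consider the step determined by
$$\omega^\circ=\frac{\Delta}{2\|T\|_b},\qquad y^\circ=w^2(1+B-2\omega^\circ A)\,y_*.$$
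It is feasible because $w=o(\Delta)$. The factor $1+B-2\omega^\circ A$ is positive, so by (9.1) the model value of this step is
$$Nw^2(1+B-2\omega^\circ A)+O(w^3).$$
Any exact solution $s$ therefore has $m_x(s)=O(w^2)$ and $y=O(w^2)$. By (9.1) again,
$$m_x(s)\ge Nw^2(1+B-2\omega A)-O(w^3).$$
Since $A\ge1/2$, comparing the two values gives $\omega\ge\omega^\circ-O(w)$. Feasibility gives $\omega=O(\Delta)$. Thus
$$\omega\asymp\Delta,\qquad\rho=O(w),\qquad|s_z|=(1+o(1))\,\omega,\qquad|s|=(\sqrt5+o(1))\,\omega.$$

*The linesearch.* All the hypotheses of Lemma 3 now hold. The accepted steplength is $t=\gamma w/|s_z|^2$ with $\gamma\in[\gamma_{\min},\gamma_{\max}]$, so $w\le t=o(1)$. Because $y=O(w^2)$,
$$w_+=\big(1-t(1-\gamma+O(w))\big)w,\qquad u_+=(1-t)u-t^2s_z^2+O(tw^2).$$
In particular $(1-t)w\le w_+\le(1-c_1t/4)w$. We have $s_z^2/|s_z|^2=-z^2+o(1)$ and $\omega=o(1)$. The multiplication that gave (3.5) therefore gives
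$$Y_+-1=(1-t\gamma)(Y-1)+o(t).$$
Hence $|Y_+-1|\le1/2$, and $\mathcal D$ is invariant. Since $t\ge w$, we have $w_k\to0$ along every exact run from $\mathcal D$.

*The rotation.* We have $\theta_+-\theta=(1+o(1))\,t\omega$ and $t\ge\frac12\log(w/w_+)$. Also $f\ge c'w$ for some constant $c'>0$. Since $\varphi$ is nondecreasing, there is $c>0$ such that
$$\theta_{k+1}-\theta_k\ge c\,\varphi(c'w_k)\log\frac{w_k}{w_{k+1}}\ge c\int_{w_{k+1}}^{w_k}\frac{\varphi(c'\tau)}\tau\,d\tau.$$
The integral diverges at zero, so $\theta_k\to\infty$. The increments of $\theta_k$ tend to zero, and so do $w_k$ and $u_k$. Every exact run from the interior of $\mathcal D$ therefore accumulates at every root. □
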